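# A classification of the homogeneous utility scales compatible with approximate Pareto solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miglierina, Molho, Patrone and Tijs proved that their rationality axioms for approximate solutions in vector optimization conflict with the invariance properties of von Neumann–Morgenstern utility. We ask which scales of measurement are compatible with approximation, for the Pareto order on $\mathbb R^n$. A scale is described by a group of coordinatewise increasing bijections, with no linearity or smoothness assumption. It is homogeneous if the group is transitive on $\mathbb R^n$.

Two classifications are proved for homogeneous scales. The first concerns errors that are continuous on translated orthants and vanish exactly on the weakly efficient frontier. Such errors can be compared invariantly if and only if, in suitable utility indices, the group consists of von Neumann–Morgenstern transformations. The second concerns approximate solutions satisfying the rationality axioms. A nontrivial invariant one exists if and only if, in suitable indices, the group preserves a fixed threshold in one criterion, or acts affinely on several criteria and preserves a weighted Nash product of their gains.

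Without homogeneity, the transformations that preserve the comparisons of errors on translated orthants form a Lie group of dimension at most $2n$. Up to a change of indices, only the von Neumann–Morgenstern group attains this bound, and the errors on those sets are then ranked by a Nash product.

**Key words:** vector optimization, approximate solution, axiomatization, scale type, cardinal utility.

**MSC:** 90C29, 91B06, 91C05, 57S20

## 1 Introduction

A statement about utilities is meaningful only if it survives the admissible changes of the utility indices. Measurement theory and social choice therefore describe a scale by its group of admissible transformations (see [19] and [2]). Pareto efficiency is meaningful on every scale, since it depends only on the order of each criterion. Approximate efficiency also refers to the size of an improvement, so it needs more information than the order.

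Norde, Patrone and Tijs [22] studied this difficulty axiomatically for one criterion, and Miglierina, Molho, Patrone and Tijs [17] did so for several. The main theorem of [17] concerns solution maps that satisfy four rationality axioms and commute with translations and positive multiplications. Such a map either selects only weakly efficient points or accepts every feasible point. In particular, no approximate solution of this kind is invariant under the transformations of von Neumann–Morgenstern (vNM) utility.

That theorem excludes one group and the groups containing it. It does not say what kind of utility an approximate solution does require. The usual notions ([16], [6], [7]), and their unifications by co-radiant sets [13] and improvement sets [5], take the linear structure of the image space as given. Gonczarowski and Segev [12] take vNM preferences as given and axiomatize an index of inefficiency, which can be positive at Pareto efficient points.

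In this work the linear structure is derived. We use the Pareto order and allow any group $G$ of increasing transformations of the separate criteria. If $G$ is homogeneous, that is, transitive on $\mathbb R^n$, we obtain the following necessary and sufficient conditions.

| Invariant object | Condition on $G$, in suitable utility indices |
|---|---|
| The comparisons of some error function | All transformations are vNM transformations (Theorem 4.2) |
| The values of some error function | All transformations are affine and preserve a Nash product of all $n$ gains (Theorem 4.5) |
| Some nontrivial approximate solution satisfying the axioms of [17] | A threshold in one criterion is preserved, or several criteria are transformed affinely and a Nash product of their gains is preserved (Theorem 5.5) |

The first line is a counterpart to the impossibility theorem. On a homogeneous scale, anyone who can say that one approximate solution is better than another is already using at least vNM information. Theorem 4.3 singles out the vNM group with no homogeneity assumption.

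The closest earlier results are one-dimensional. Narens [19] and Alper [1] derived affine scales from homogeneity together with a bound on the number of fixed points of a transformation. Basu [3] derived cardinality from the comparability of given numerical utility differences. For $n=1$, the alternative in Theorem 5.5 is a known property of groups acting on the line ([8]; see also [21], Section 4). Giblin and Markovic [11] classified the closed transitive groups of the circle that contain a nonconstant path.

These results cannot simply be applied to each criterion in turn, because a contraction of one criterion may be compensated by an expansion of another. The main task is to show that this compensation must take the form of a Nash product.

In Section 2 we give the axioms and some examples. In Section 3 we prove an affine representation theorem for a class of groups that we call rigid. In Section 4 we apply it to the comparison and the measurement of errors. In Section 5 we determine all the homogeneous scales that escape the impossibility theorem, and we show that homogeneity cannot be dropped from the classifications.

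## 2 Scales and approximate solutions: axioms and examples

Let $P=\mathbb R^n_+$. We write $x\le y$ if $y-x\in P$, and $x\ll y$ if $y-x\in\operatorname{int}P$. Let $\mathcal S$ be the collection of the nonempty closed subsets of $\mathbb R^n$ that are bounded from above, and let
$$\operatorname{WMax}(S)=\{x\in S:\text{ no }y\in S\text{ satisfies }x\ll y\}.$$

A *box* is a set $B=[x,y]=B_1\times\dots\times B_n$, where $x\le y$ and $B_i=[x_i,y_i]$. Its *support* is $\{i:x_i<y_i\}$. It is *solid* if $x\ll y$, and *flat* otherwise. Boxes converge when their corners converge in $\mathbb R^n$.

A *rescaling* is a map $g(x)=(g_1(x_1),\dots,g_n(x_n))$ in which each $g_i$ is an increasing bijection of $\mathbb R$. Rescalings form a group $\mathcal H_n$, which acts on $\mathcal S$ and on boxes. The *vNM group* $\mathcal A_n$ consists of the rescalings with
$$g_i(t)=a_i(g)\,t+b_i(g),\qquad a_i(g)>0 .$$

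A *scale group* is any subgroup $G$ of $\mathcal H_n$. It is *homogeneous* if it acts transitively on $\mathbb R^n$. Independent ordinal scales are homogeneous. So are interval scales with independent origins and, after taking logarithms, independent ratio scales.

The groups $G$ and $uGu^{-1}$, with $u\in\mathcal H_n$, are called *equivalent*. They describe the same scale before and after the *change of indices* $u$, and our existence questions have the same answers for both.

A *solution map* assigns to each $S\in\mathcal S$ a subset $\sigma(S)$ of $S$. The *rationality axioms* of [17] are the following.

**NEM** (*non emptiness*) $\sigma(S)\neq\emptyset$.

**WAC** (*weak approximation consistency*) If $x\in\sigma(S)$, $y\in S$ and $x\le y$, then $y\in\sigma(S)$.

**OC** (*order consistency*) $\sigma(S)\subset\sigma(S-P)$.

**CCA** (*Chernoff's choice axiom*) If $S\subset S'$, then $\sigma(S')\cap S\subset\sigma(S)$.

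We replace translation and multiplication invariance by invariance under a given scale group.

**GI** (*$G$-invariance*) $\sigma(gS)=g\sigma(S)$ for all $g\in G$ and $S\in\mathcal S$.

We call $\sigma$ *effective* if $\sigma(S)\not\subset\operatorname{WMax}(S)$ for some $S$, and $\sigma(S')\ne S'$ for some $S'$.

Approximate solutions usually come with an adjustable tolerance. To describe it, we call *error function* a map that assigns a number $e(x,S)\ge0$ to each $x\in S\in\mathcal S$ and has two properties.

**EX** (*exactness*) $e(x,S)=0$ if and only if $x\in\operatorname{WMax}(S)$.

**CON** (*continuity*) The function $\tau([x,y])=e(x,y-P)$ is continuous on boxes.

Thus $\tau$ vanishes exactly on the flat boxes. We call $e$ *rational* if $\sigma_\varepsilon(S)=\{x\in S:e(x,S)\le\varepsilon\}$ satisfies the rationality axioms for every $\varepsilon>0$.

A group $G$ *preserves the values* of $e$ if $e(gx,gS)=e(x,S)$ for all $g\in G$. It *preserves the comparisons* of $e$ if, for all $g\in G$,
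$$e(x,S)\le e(x',S')\ \Longrightarrow\ e(gx,gS)\le e(gx',gS').$$

All our examples come from one construction. Let $\tau\geq 0$ be a continuous function on boxes, nondecreasing under inclusion and zero on points. Put
$$e_\tau(x,S)=\max\{\tau([x,y]):y\in S,\ y\ge x\}.\tag{1}$$
For each $\varepsilon\ge0$, the map $S\mapsto\{x\in S:e_\tau(x,S)\le\varepsilon\}$ satisfies the rationality axioms. Indeed, $e_\tau$ vanishes at the Pareto maximal points, which exist because $(x+P)\cap S$ is compact. It is nonincreasing in $x$, nondecreasing in $S$, and unchanged when $S$ is replaced by $S-P$. If $\tau$ vanishes exactly on the flat boxes, then $e_\tau$ is a rational error function.

1. The choice $\tau([x,y])=\min_i(y_i-x_i)/q_i$, with $q\gg0$, gives the approximate solutions of [6] with tolerance vector $\varepsilon q$.

2. The choice $\tau([x,y])=y_i-x_i$, for a fixed $i$, gives approximate solutions of the type studied in [7].

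3. For $w\gg0$, the weighted Nash product (see [20]) $\tau([x,y])=\prod_i(y_i-x_i)^{w_i}$ gives a rational error function $e_w$. It satisfies
$$e_w(gx,gS)=\Big(\prod_i a_i(g)^{w_i}\Big)e_w(x,S)\qquad\text{for }g\in\mathcal A_n.\tag{2}$$

We give $\mathcal H_n$ the topology of locally uniform convergence. Recall that pointwise convergence of monotone functions to a continuous function is locally uniform. Recall also Helly's theorem: every sequence of nondecreasing functions has a subsequence that converges pointwise in $[-\infty,+\infty]$. We use four further classical facts.

**(F1)** The group $\mathcal H_n$ and its closed subgroups are Polish. In a Polish group, a sequence $(g_k)$ converges if $g_k^{-1}g_l\to\mathrm{id}$ and $g_kg_l^{-1}\to\mathrm{id}$ as $k,l\to\infty$ ([4], Section 1.2).

**(F2)** (Effros [9].) If a Polish group $G$ acts continuously and transitively on $\mathbb R^m$, then each map $g\mapsto gx$ is open. Hence, if $x_k\to x$, there are $h_k\to\mathrm{id}$ in $G$ with $h_kx=x_k$.

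**(F3)** A locally compact group without nontrivial compact subgroups is a Lie group (Gleason–Yamabe; see [18], Chapter IV). If a closed subgroup $L$ of a topological group $G$ and the space $G/L$ are locally compact, then so is $G$ ([14], Theorem 5.25).

**(F4)** (Lie; see [10], Section 4.1.) Let a connected Lie group act continuously and transitively on an open interval. Then an increasing homeomorphism onto $\mathbb R$ conjugates the induced group to the translation group, to $\mathcal A_1$, or to $\mathcal P$. Here $\mathcal P$ is the group of lifts to $\mathbb R$ of the projective action of $\mathrm{PSL}_2(\mathbb R)$ on the circle $\mathbb R/\mathbb Z$. Its centre consists of the integer translations.

Every compact subgroup of $\mathcal H_n$ is trivial, because the largest point of each orbit on a coordinate line is fixed. So every closed, locally compact scale group is a Lie group.

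## 3 The property of rigidity

We call a scale group $G$ *rigid* if there are no solid boxes $B,B'$ and no sequence $(g_k)$ in $G$ such that $g_kB$ converges to a solid box while $g_kB'$ converges to a flat box.

Rigidity passes to subgroups and to equivalent groups. It also passes to the closure, by approximating $g_k$ within $1/k$ at the corners of $B$ and $B'$. The group $\mathcal A_n$ is rigid, since the convergence of $g_kB$ to a solid box gives every slope a positive limit. In this section we prove a converse.

We first show that the elements of a rigid group are controlled by their behaviour on one solid box.

**Lemma 3.1** *Let $G$ be rigid. If $g_k\in G$ converge to the identity pointwise on a solid box $B$, then $g_k\to\mathrm{id}$.*

**Proof.** Let $B_1=[a,b]$. By symmetry, it suffices to exclude that $g_{k,1}(t)\not\to t$ for some $t>b$. In that case, along a subsequence, either $g_{k,1}(t)<s$ for a fixed $s\in(b,t)$, or $g_{k,1}(t)>t'$ for a fixed $t'>t$. In the second case $g_{k,1}^{-1}(t')<t<t'$, and the inverses converge to the identity on $\operatorname{int}B$. Passing to the inverses and to a smaller box, we may assume the first case.

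Fix a solid box $C\subset\operatorname{int}B$. Given an integer $M\geq1$, choose $k$ so that $g_k,g_k^2,\dots,g_k^M$ all differ from the identity by less than $1/M$ on $C$. The intervals $g_{k,1}^m([s,t])$, for $1\le m\le M$, are pairwise disjoint and lie in $[a-1,t]$. One of them has length at most $(t-a+1)/M$. Let $h_M$ be the corresponding power of $g_k$.

Then $h_MC\to C$, while a subsequence of $h_M([s,t]\times C_2\times\dots\times C_n)$ converges to a flat box. This contradicts rigidity. ■

**Lemma 3.2** *Let $G$ be rigid. If $g\in G$ maps a solid box $B$ onto itself, then $g=\mathrm{id}$.*

**Proof.** Suppose that $g_i$ moves a point $t\in B_i$, and let $J$ be the interval with endpoints $t$ and $g_i(t)$. Then $g_i^k(J)$ converges to a point. Let $B'$ be obtained from $B$ by replacing $B_i$ with $J$. We have $g^kB=B$, while $g^kB'$ converges to a flat box, a contradiction. So $g$ is the identity on $B$, and Lemma 3.1 applies to the constant sequence. ■

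**Proposition 3.3** *A closed rigid scale group $G$ is locally compact, hence a Lie group.*

**Proof.** Consider the closed neighbourhood of the identity
$$V=\{g\in G:|g_i(0)|\le\tfrac14\text{ and }|g_i(1)-1|\le\tfrac14\text{ for all }i\},$$
and let $g_k\in V$. By Helly's theorem we may assume that $g_{k,i}\to f_i$ pointwise on $[0,1]$. The boxes $g_k([0,1]^n)$ converge to a solid box. By rigidity, each $f_i$ is strictly increasing.

Let $D=\prod_i[f_i(1/5),f_i(4/5)]$. For large $k$,
$$[2/5,3/5]^n\subset g_k^{-1}D\subset[0,1]^n .$$
Along a further subsequence, $g_k^{-1}D$ therefore converges to a solid box.

Suppose that $f_i$ has a jump at $c\in(0,1)$. Take a nondegenerate compact interval $J\subset(f_i(c-),f_i(c+))$. Then $g_{k,i}^{-1}(J)\to\{c\}$, and replacing $D_i$ with $J$ contradicts rigidity.

Hence $f=(f_1,\dots,f_n)$ is a homeomorphism of $(0,1)^n$ onto an open set $U$. The convergences $g_k\to f$ on $(0,1)^n$ and $g_k^{-1}\to f^{-1}$ on $U$ are locally uniform. As $k,l\to\infty$, it follows that $g_k^{-1}g_l\to\mathrm{id}$ on $(0,1)^n$ and $g_kg_l^{-1}\to\mathrm{id}$ on $U$. By Lemma 3.1 both limits hold in $G$. By (F1) the sequence $(g_k)$ converges, so $V$ is compact. ■

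We denote the identity component of a Lie group $G$ by $G^\circ$. The next lemma does not assume rigidity, and it will be used again in Section 5.

**Lemma 3.4** *Let $G$ be a closed, locally compact, homogeneous scale group. For each $i$, after a change of the $i$-th index, one of the following holds.*

1. *The map $g_i$ is affine for every $g\in G$.*
2. *The group $G^\circ$ induces $\mathcal P$ on the $i$-th line, and $g_i(t+1)=g_i(t)+1$ for all $g\in G$ and $t\in\mathbb R$.*

**Proof.** The subgroup $G^\circ$ is open. By (F2) its orbits on the $i$-th line are open, so it is transitive there. We may assume that the induced group is one of the three in (F4). Every $g_i$ normalizes that group.

In the first two cases $g_i$ normalizes the translation group, which consists of the identity and the elements without fixed points. Then $g_i(t+s)-g_i(t)$ depends only on $s$, so $g_i$ is affine. In the third case $g_i$ normalizes the centre of $\mathcal P$. Being increasing, it commutes with the unit translation. ■

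We can now describe the rigid groups.

**Theorem 3.5**

1. *A homogeneous scale group is rigid if and only if it is equivalent to a subgroup of $\mathcal A_n$.*
2. *Every closed rigid scale group is a Lie group of dimension at most $2n$. If its dimension is $2n$, it is equivalent to $\mathcal A_n$.*

**Proof.** Let $G$ be closed and rigid. By Proposition 3.3 it is a Lie group; let $\mathfrak g$ be its Lie algebra. An orbit of $G^\circ$ on a coordinate line is a point or an open interval. For each $l$, let $J_l$ be an open orbit on the $l$-th line, or let $J_l=\mathbb R$ if $G^\circ$ acts trivially there. Let $\pi_l:\mathfrak g\to\mathfrak g_l$ be the surjection onto the Lie algebra of the group induced on $J_l$.

We claim that none of these induced groups is conjugate to $\mathcal P$. Otherwise some $\mathfrak g_i$ is isomorphic to $\mathfrak{sl}_2(\mathbb R)$. By Levi's theorem, $\mathfrak g$ has a subalgebra $\mathfrak s$ that $\pi_i$ maps isomorphically onto $\mathfrak g_i$. Since $\mathfrak s$ is simple, (F4) shows that each $\pi_l|_{\mathfrak s}$ is zero or an isomorphism onto $\mathfrak g_l$.

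Let $X\in\mathfrak s$ correspond to $\operatorname{diag}(1,-1)$. On each $J_l$, the flow $\exp(tX)$ is trivial or is the lift of a hyperbolic one-parameter subgroup of $\mathrm{PSL}_2(\mathbb R)$. In both cases it has infinitely many fixed points in $J_l$. Thus $\exp X$ maps a solid box onto itself. It acts nontrivially on $J_i$, which contradicts Lemma 3.2. The claim follows.

1. The condition is sufficient because $\mathcal A_n$ is rigid. For necessity, pass to the closure. The claim excludes the second case of Lemma 3.4 for every coordinate.

2. By Lemma 3.1, $G^\circ$ acts faithfully on $\prod_lJ_l$. By the claim and (F4), this action is affine in suitable coordinates on the intervals $J_l$. We obtain a continuous injective homomorphism $G^\circ\to\mathcal A_n$, so $\dim G\le2n$.

   If $\dim G=2n$, this homomorphism is onto. Suppose that some $J_i$ has a finite endpoint $d$. Take $g\in G^\circ$ acting on $J_i$ as a nontrivial dilation with centre $c\in J_i$, and trivially on the other intervals $J_l$. Then $g_i$ fixes $c$ and $d$, which contradicts Lemma 3.2.

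   So every $J_i$ is $\mathbb R$, and after a change of indices $G^\circ=\mathcal A_n$. As in Lemma 3.4, every element of $G$ is then affine. ■

## 4 Which scales allow errors to be compared?

Given an error function $e$, let $G(e)$ be the group of the rescalings $g$ such that, for all boxes $B$ and $B'$,
$$\tau(B)\le\tau(B')\iff\tau(gB)\le\tau(gB').$$
It contains every scale group that preserves the comparisons of $e$. The following lemma connects errors with the previous section. It uses none of the rationality axioms.

**Lemma 4.1** *For every error function $e$, the group $G(e)$ is closed and rigid.*

**Proof.** If $g_k\in G(e)$ and $g_k\to g$, then by CON both $g$ and $g^{-1}$ preserve weak inequalities between values of $\tau$. So $G(e)$ is closed.

Let $B,B'$ be solid boxes. Suppose that $g_k\in G(e)$, that $g_kB$ converges to a solid box, and that $g_kB'$ converges to a flat box. Then $\tau(B')>0$ and $\tau(g_kB')\to0$.

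The function $\tau$ is uniformly continuous on the sub-boxes of $B$ and vanishes on points. So $B$ is a finite union of boxes $C$ with $\tau(C)\le\tau(B')$. For each of them,
$$\tau(g_kC)\le\tau(g_kB')\to0 .$$
Along a subsequence all the $g_kC$ converge, and their limits must be flat. These finitely many flat boxes cover the solid limit of $g_kB$, which is impossible. ■

**Theorem 4.2** *For a homogeneous scale group $G$, the following are equivalent.*

1. *$G$ preserves the comparisons of some error function.*
2. *$G$ preserves the comparisons of some rational error function.*
3. *$G$ is equivalent to a subgroup of the vNM group $\mathcal A_n$.*

**Proof.** Lemma 4.1 and Theorem 3.5 show that 1 implies 3. By (2), 3 implies 2. Finally, 2 implies 1. ■

The next result needs no homogeneity. Once the group has been identified, the derivation of the product follows the familiar argument for the Nash social welfare function (compare [15]).

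**Theorem 4.3** *For every error function $e$, the group $G(e)$ is a Lie group of dimension at most $2n$. Its dimension is $2n$ if and only if there are $u\in\mathcal H_n$, $w\gg0$ and a strictly increasing function $F$ such that*
$$e(x,y-P)=F\Big(\prod_i\big(u_i(y_i)-u_i(x_i)\big)^{w_i}\Big)\qquad\text{for all }x\le y.\tag{3}$$
*In that case $G(e)=u^{-1}\mathcal A_nu$.*

**Proof.** The bound follows from Lemma 4.1 and Theorem 3.5. If (3) holds, then $G(e)$ contains $u^{-1}\mathcal A_nu$, so it has dimension $2n$. It is connected by Theorem 3.5, and the two groups coincide.

Conversely, let the dimension be $2n$. After a change of indices, $G(e)=\mathcal A_n$. Let $B$ be solid, and let $g(x)=\lambda x+b$ with $0<\lambda<1$. If $\tau(gB)\ge\tau(B)$, then $\tau(g^kB)\ge\tau(B)>0$ for all $k$, although $g^kB$ converges to a point. So $\tau(gB)<\tau(B)$. Letting $\lambda\to1$ gives $\tau(B+b)\le\tau(B)$. Since $B$ and $b$ are arbitrary, $\tau$ is translation invariant.

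Put $\theta(v)=\tau(\prod_i[0,\exp v_i])$ and $C=\{v:\theta(v)\ge\theta(0)\}$. By invariance of the comparisons,
$$\theta(v)\ge\theta(v')\iff v-v'\in C .$$
Both $C$ and its complement are stable under addition, and $C$ is closed. Hence $C$ is a closed convex cone. Moreover $C\cup(-C)=\mathbb R^n$.

Now $\theta(v)\to0$ when one coordinate of $v$ tends to $-\infty$ and the others stay fixed. So $C$ contains no negative coordinate vector. Therefore $C=\{v:\langle w,v\rangle\ge0\}$ for some $w\gg0$, which gives (3). ■

**Remark 4.4** Suppose that EX is stated with the Pareto maximal points in place of the weakly maximal ones. Lemma 4.1 still holds: in its proof, replace $B'$ by an edge of $B'$ whose images converge to a point. So the implication from 1 to 3 in Theorem 4.2, and the dimension bound, hold for this version too.

Equation (2) explains how Theorem 4.2 coexists with the impossibility theorem of [17]. A vNM transformation preserves the ranking of the errors but changes their unit. We now determine when the values themselves can be invariant.

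**Theorem 4.5** *A homogeneous scale group $G$ preserves the values of some error function if and only if there are $w\gg0$ and continuous strictly increasing functions $u_i:\mathbb R\to\mathbb R$, not necessarily onto, such that every $g\in G$ satisfies*
$$u_i\circ g_i=\alpha_i(g)\,u_i+\beta_i(g)\quad(i=1,\dots,n),\qquad\prod_i\alpha_i(g)^{w_i}=1,$$
*with constants $\alpha_i(g)>0$ and $\beta_i(g)$. The error function can then be chosen rational.*

**Proof.** For sufficiency, use (1) with $\tau([x,y])=\prod_i(u_i(y_i)-u_i(x_i))^{w_i}$.

For necessity, Theorem 4.2 allows us to assume $G\subset\mathcal A_n$. We replace $G$ by its closure, which still preserves $\tau$. Let $H$ be the stabilizer of $0$, and consider the additive group
$$\Lambda=\{(\log a_i(h))_{i=1}^n:h\in H\}.$$
Every point of the linear span of $\Lambda$ lies within a fixed distance of $\Lambda$.

Suppose that this span contains a vector $v\le0$ with $v\ne0$. Choose $h_k\in H$ whose logarithmic slopes stay within a fixed distance of $kv$. A subsequence of $h_k([0,1]^n)$ converges to a flat box, although $\tau$ has a constant positive value on these boxes. This is impossible.

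By Stiemke's theorem of the alternative, some $w\gg0$ is orthogonal to $\Lambda$. The homomorphism $\chi(g)=\sum_iw_i\log a_i(g)$ then vanishes on $H$.

Let $K=\{i:a_i(g)=1\text{ for all }g\in G\}$. We claim that $G$ contains every translation whose components in $K$ are zero. For each $i\notin K$, choose an element of $G$ with $a_i\ne1$. A product of suitable powers of these elements gives $g\in G$ with $a_i(g)\neq1$ for all $i\notin K$. Let $p_i$ be the fixed point of $g_i$ for these $i$.

For $h\in G$, the commutator $hgh^{-1}g^{-1}$ is a translation. Its components are $0$ in $K$, and
$$(1-a_i(g))\,(h_i(p_i)-p_i)\qquad\text{for }i\notin K .$$
By homogeneity the latter can be prescribed arbitrarily. This proves the claim.

The map $g\mapsto(b_i(g))_{i\in K}$ is a homomorphism onto $\mathbb R^K$, and it is open by (F2). Each element of its kernel is the product of one of the translations above and an element of $H$. So $\chi$ vanishes on the kernel, and
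$$\chi(g)=\sum_{i\in K}c_i\,b_i(g)$$
for some constants $c_i$.

Put $\lambda_i=-c_i/w_i$ for $i\in K$, and $\lambda_i=0$ otherwise. Let $u_i(t)=t$ if $\lambda_i=0$, and $u_i(t)=\exp(\lambda_it)/\lambda_i$ otherwise. Then $u_i\circ g_i$ is an affine function of $u_i$ with slope $\alpha_i(g)=a_i(g)\exp(\lambda_ib_i(g))$, and $\sum_iw_i\log\alpha_i(g)=0$. ■

## 5 Which scales escape the impossibility theorem?

We now consider a single solution map, as in [17]. We assume no continuity and no family of tolerances. Its invariance group need not be rigid or finite-dimensional, so Section 3 does not apply directly.

Let $G$ be homogeneous. A box $B$ is *shrinkable* for $G$ if $g_kB$ converges to a point for some sequence $(g_k)$ in $G$. Equivalently, $G$ can map $B$ into every nonempty open set. Two consequences are immediate.

**(S1)** Sub-boxes and $G$-images of shrinkable boxes are shrinkable. The group $G$ and its closure have the same shrinkable boxes.

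**(S2)** If $g_k\in G$ and $g_kB$ converges to a shrinkable box, then $B$ is shrinkable.

We call $G$ *proximal* if every box is shrinkable. We call it *critical* if every flat box is shrinkable but $G$ is not proximal. For a set $I$ of coordinates, $G^I$ denotes the group induced on $\mathbb R^I$, which is again homogeneous.

The first lemma is the argument of [17], Theorem 3.3, in this language.

**Lemma 5.1** *If $G$ is homogeneous and proximal, then no effective solution map satisfies WAC, OC, CCA and GI.*

**Proof.** Let $x\in\sigma(S)$ and $y\in S$ with $x\ll y$. By OC and CCA, $x\in\sigma(y-P)$. By WAC, $[x,y]\subset\sigma(y-P)$.

Now let $x'\in S'\in\mathcal S$, with $S'\subset y'-P$. Choose $g\in G$ with $g([x',y'])\subset[x,y]$. Then CCA gives $gx'\in\sigma(gy'-P)$, and GI gives $x'\in\sigma(y'-P)$. By CCA again, $x'\in\sigma(S')$. So $\sigma(S')=S'$ for every $S'$. ■

It remains to classify the homogeneous groups that are not proximal. We start with the critical ones. The construction of $\varphi$ in dimension one is classical (see [10], and the proof of Proposition 4.1 in [21]).

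**Proposition 5.2** *Let $G$ be a homogeneous critical group on $\mathbb R^n$. Then one of the following holds.*

(a) *$n=1$, and $G$ commutes with some $\varphi\in\mathcal H_1$ such that $\varphi(x)>x$ for all $x$ and $[x,y]$ is shrinkable whenever $x\le y<\varphi(x)$.*

(b) *After a change of indices, $G\subset\mathcal A_n$, and there is $w\gg0$ with $\prod_ia_i(g)^{w_i}=1$ for all $g\in G$.*

**Proof.** We distinguish three cases.

*Case 1: no solid box is shrinkable.* By (S2), the images of a solid box cannot converge to a flat box. So $G$ is rigid, and by Theorem 3.5 we may assume $G\subset\mathcal A_n$.

No element of $G$ has all its slopes below $1$, since its powers would shrink every box. Thus the group $\{(\log a_i(g))_i:g\in G\}$ contains no vector $v\ll0$. Neither does its linear span, which lies within a fixed distance of it. By separation, some $w\ge0$ with $w\ne0$ is orthogonal to this span.

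If $w_j=0$, the invariance of $\prod_{i\ne j}|B_i|^{w_i}$ prevents the flat boxes with support $\{i:i\neq j\}$ from being shrinkable. Hence $w\gg0$, and (b) holds.

*Case 2: $n=1$ and some solid box is shrinkable.* Put
$$\varphi(x)=\sup\{y\ge x:[x,y]\text{ is shrinkable}\}.$$
This function is nondecreasing and commutes with $G$. By homogeneity, $\varphi(x)>x$ for all $x$. If $\varphi$ were infinite somewhere, it would be infinite everywhere, and $G$ would be proximal. So $\varphi$ is finite.

Its range is $G$-invariant, so $\varphi$ is onto and hence continuous. If it were constant on an open interval, homogeneity would make it locally constant everywhere, which is impossible. Thus $\varphi\in\mathcal H_1$, and (a) holds.

*Case 3: $n\ge2$ and some solid box $B$ is shrinkable.* We show that $G$ is proximal, so this case does not occur. It suffices to prove the following statement.

$(*)$ There are a coordinate $i$, an open half-line $W$, and a solid box $D$ in the other coordinates, such that $J\times D$ is shrinkable for every compact interval $J\subset W$.

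Indeed, suppose that $W$ is unbounded above, the other case being symmetric. Given a box $C$, consider its face on which the $i$-th coordinate is smallest. This face is flat, so some $g\in G$ maps it into $W\times\operatorname{int}D$. Then $gC\subset J\times D$ for a compact interval $J\subset W$, and $C$ is shrinkable.

To prove $(*)$, choose $g_k\in G$ with $g_kB\to\{0\}$. By Helly's theorem we may assume that $g_{k,i}\to f_i:\mathbb R\to[-\infty,+\infty]$ pointwise.

Suppose first that some $f_i$ is finite everywhere, and put $D=\prod_{l\ne i}B_l$. For every compact interval $J$, the boxes $g_k(J\times D)$ converge. Their limit is flat because $n\ge2$. So $(*)$ follows from (S2).

Otherwise every $f_i$ takes an infinite value. Reflecting coordinate axes does not affect the argument, so we may assume that $f_i(t_i)=+\infty$ for suitable points $t_i$. Fix $s_i\in B_i$. For every $r\ge1$ and all large $k$, we have $g_{k,i}^{-1}(r)\in[s_i,t_i]$. Along a subsequence, $g_{k,i}^{-1}$ therefore converges on $[1,\infty)$ to a bounded nondecreasing function $\tilde f_i$.

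Let $c_i=\lim_{r\to\infty}\tilde f_i(r)$, and choose $h\in G$ with $hc\in\operatorname{int}B$. For $r$ large, $h$ maps $\prod_i[\tilde f_i(r),c_i]$ into $\operatorname{int}B$. Every box contained in $(r,\infty)^n$ is then mapped into $B$ by $hg_k^{-1}$ for large $k$, so it is shrinkable. This gives $(*)$. ■

A group may shrink a box in some coordinates only while the remaining coordinates escape to infinity. To reduce the general case to the critical one, we must shrink while keeping a further coordinate fixed. The next two results deal with this.

**Lemma 5.3** *Let $G$ be closed and homogeneous. Let $B\subset\mathbb R^I$ be shrinkable for $G^I$, and let $x\in B$. Then there are $g_k\in G$ whose actions on $\mathbb R^I$ fix $x$ and satisfy $g_kB\to\{x\}$.*

**Proof.** Choose $g_k'\in G$ with $g_k'B\to\{x\}$. By (F2) there are $h_k\to\mathrm{id}$ with $h_kx=g_k'x$. Take $g_k=h_k^{-1}g_k'$. ■

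**Proposition 5.4** *Let $G$ be a closed homogeneous scale group on $\mathbb R\times\mathbb R^m$ that induces proximal groups on both factors. If $\{0\}\times B$ is shrinkable for every flat box $B\subset\mathbb R^m$, then it is shrinkable for every box $B\subset\mathbb R^m$.*

**Proof.** Write $g=(g_0,\bar g)$. Let $L=\{g\in G:g_0(0)=0\}$. The group $\bar L$ induced by $L$ on $\mathbb R^m$ is homogeneous. Suppose that the conclusion fails. Then $\bar L$ is not proximal, and by Lemma 5.3 it is critical. We exclude both alternatives of Proposition 5.2.

*Alternative (a).* Here $m=1$ and $\bar L$ commutes with $\varphi$. For $z\in\mathbb R$, put $\varphi_z=\bar g\varphi\bar g^{-1}$, where $g\in G$ is any element with $g_0(0)=z$. This is well defined, it is continuous in $z$ by (F2), and
$$\varphi_{g_0(z)}=\bar g\,\varphi_z\,\bar g^{-1}\qquad\text{for }g\in G.\tag{4}$$

Let $F(z)=\varphi_z(0)$. If $\bar g(0)=0$, then $F\circ g_0=\bar g\circ F$, and such maps $g_0$ act transitively on $\mathbb R$. If $F$ is not strictly monotone, it has a local extremum, say a local maximum. Then every point is a local maximum. On any compact interval, the set of minimizers of $F$ is now both relatively open and closed, so $F$ is constant.

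By (4), $\varphi_z(x)=\bar g(F(g_0^{-1}(z)))$ whenever $\bar g(0)=x$. If $F$ is constant, then $\varphi_z=\varphi$ for all $z$, and every $\bar g$ commutes with $\varphi$. The interval $[0,\varphi(0)]$ then cannot be shrunk, contrary to proximality on the second factor. So $z\mapsto\varphi_z(x)$ is strictly monotone for every $x$.

Choose $z'$ near $0$ with $0<F(z')<\varphi(0)$. By (a) and Lemma 5.3, some $h\in G$ fixes $(0,0)$ and satisfies $\bar h(F(z'))<F(z')$. In particular $h_0(z')\ne z'$. Replace $h$ by its inverse if necessary, so that $z_k=h_0^k(z')$ moves towards $0$. Then $z_k$ converges to a fixed point $z^*\ne z'$ of $h_0$. By (4),
$$\psi_k:=\varphi_{z^*}^{-1}\varphi_{z_k}=\bar h^k\psi_0\bar h^{-k},\qquad\text{and}\qquad\psi_k\to\mathrm{id}.$$

By strict monotonicity, $\psi_0$ has no fixed point. Hence $\psi_0^r(0)>\varphi(0)$ for some $r\in\mathbb Z$. Since $\bar h$ fixes $0$ and $\varphi(0)$, we get $\psi_k^r(0)>\varphi(0)>0$ for all $k$. This contradicts $\psi_k\to\mathrm{id}$.

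*Alternative (b).* After a change of indices, $\bar L\subset\mathcal A_m$ preserves $N(B)=\prod_i|B_i|^{w_i}$. Put $N_z(B)=N(\bar g^{-1}B)$, where $g_0(0)=z$. This is well defined, it is jointly continuous by (F2), and
$$N_{g_0(z)}(\bar gB)=N_z(B)\qquad\text{for }g\in G.\tag{5}$$

*Step 1: the map $z\mapsto N_z$ is injective.* The set $E=\{z:N_z=N\}$ is closed. If $g_0(0)\in E$, then $\bar g$ preserves $N$ and $g_0(E)=E$. So the elements that preserve $E$ act transitively on it.

Suppose that $E\ne\{0\}$. By this transitivity, $E$ has points on both sides of $0$. By Lemma 5.3 and proximality on the first factor, $L$ moves these points arbitrarily close to $0$. Thus $0$, and hence every point of $E$, is approached from both sides by points of $E$. A nonempty closed set with this property is $\mathbb R$. But then every $\bar g$ preserves $N$, contrary to proximality on the second factor. So $E=\{0\}$, and (5) gives injectivity.

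*Step 2: $G$ is locally compact.* Let $h_k\in L$ with $\bar h_k\to\mathrm{id}$. By (5), $N_{h_{k,0}(z)}\to N_z$ pointwise. By Step 1, the only possible finite cluster point of $h_{k,0}(z)$ is $z$. The same holds for the inverses.

If $h_{k,0}(z)\to+\infty$ along a subsequence, then eventually $h_{k,0}^{-1}(z+1)\in[0,z]$ along it. This gives a finite cluster point different from $z+1$, which is impossible. The limit $-\infty$ is excluded in the same way. Hence $h_k\to\mathrm{id}$.

By (F1), a sequence in $L$ therefore converges whenever its image converges in $\mathcal A_m$. So the preimage in $L$ of a compact neighbourhood of the identity of $\mathcal A_m$ is compact, and $L$ is locally compact. By (F2), $G/L$ is homeomorphic to $\mathbb R$. By (F3), $G$ is locally compact.

*Step 3: conclusion.* The group induced on each coordinate line is proximal, which excludes the second case of Lemma 3.4. After another change of indices, $G\subset\mathcal A_{1+m}$.

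By proximality on the two factors, there are $g,h\in G$ with $a_i(g)<1$ for $i=1,\dots,m$ and $a_0(h)\ne1$. If $a_0(g)=1$, replace $g$ by $g^rh$ with $r$ large. We may thus assume also that $a_0(g)\ne1$, so that $g_0$ has a fixed point. A conjugate of $g$ then belongs to $L$ and contracts all of $\mathbb R^m$. So $\bar L$ is proximal, a contradiction. ■

We can now give the classification.

**Theorem 5.5** *Let $G$ be a homogeneous scale group. An effective solution map satisfying NEM, WAC, OC, CCA and GI exists if and only if, after a change of indices, at least one of the following holds.*

(A) *There is a criterion $i$ such that $g_i(t+1)=g_i(t)+1$ for all $g\in G$ and $t\in\mathbb R$.*

(B) *There are a set $I$ of at least two criteria and weights $w_i>0$, $i\in I$, such that every $g\in G$ is affine in the criteria of $I$ and*
$$\prod_{i\in I}a_i(g)^{w_i}=1 .$$

**Proof.** For sufficiency, take $\tau([x,y])=y_i-x_i$ in case (A), and $\tau([x,y])=\prod_{i\in I}(y_i-x_i)^{w_i}$ in case (B). In both cases the condition $\tau(B)\le1$ is $G$-invariant. So
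$$\sigma(S)=\{x\in S:e_\tau(x,S)\le1\}$$
satisfies all five axioms. It is effective, because $\sigma(-P)$ contains $(-1,\dots,-1)$ but not $(-2,\dots,-2)$.

For necessity, Lemma 5.1 shows that $G$ is not proximal. Choose a minimal nonempty set $M$ of coordinates such that $G^M$ is not proximal, and let $\Gamma$ be the closure of $G^M$. We claim that $\Gamma$ is critical.

Otherwise, choose a flat box in $\mathbb R^M$ that is not shrinkable and has minimal support $I$. Then $\emptyset\ne I\ne M$. By homogeneity we may take this box to be $\{0\}\times B$, with $0\in\mathbb R^{M\setminus I}$ and $B\subset\mathbb R^I$.

Fix $j\in M\setminus I$, and put $K=M\setminus(I\cup\{j\})$. Consider the stabilizer in $\Gamma$ of $0\in\mathbb R^K$, which is all of $\Gamma$ if $K$ is empty. Let $\Gamma'$ be the closure of the group that this stabilizer induces on $\mathbb R^{\{j\}}\times\mathbb R^I$. It is homogeneous.

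By the minimality of $M$, the groups $\Gamma^{K\cup\{j\}}$ and $\Gamma^{K\cup I}$ are proximal. By Lemma 5.3, $\Gamma'$ induces proximal groups on both of its factors. By the minimality of $I$ and Lemma 5.3, $\{0\}\times B'$ is shrinkable for $\Gamma'$ whenever $B'\subset\mathbb R^I$ is flat.

Proposition 5.4 now shows that $\{0\}\times B$ is shrinkable for $\Gamma'$. By (S1), the original box is shrinkable for $\Gamma$. This contradiction proves the claim.

Apply Proposition 5.2 to $\Gamma$. In alternative (a), $\varphi$ is conjugate in $\mathcal H_1$ to the unit translation, which gives (A). Alternative (b) gives (A) if $|M|=1$, and (B) with $I=M$ otherwise. ■

For $|I|\ge2$ and positive weights $w$, let $\mathcal N_{I,w}$ be the group of all rescalings satisfying the condition in (B). When $I$ contains all the criteria, it has dimension $2n-1$, one less than the vNM group.

**Corollary 5.6** *Among the homogeneous scale groups that admit an effective solution map satisfying the five axioms, the maximal ones are exactly those equivalent to some $\mathcal N_{I,w}$. In particular, for $n=1$ there is no maximal one.*

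**Proof.** The group of all rescalings satisfying (A) for a given $i$ is not maximal. It is properly contained in the equivalent group defined by $g_i(t+2)=g_i(t)+2$. By Theorem 5.5, a maximal group is therefore equivalent to some $\mathcal N_{I,w}$.

Conversely, let $G\supset\mathcal N_{I,w}$ admit such a solution map. It is proximal on each coordinate line, so (A) fails in all indices. Hence (B) holds, for some $I'$ and $w'$, in some indices $u$.

Since $\mathcal H_1$ is not conjugate to a subgroup of $\mathcal A_1$, we have $I'\subset I$. For $i\in I'$, the map $u_i$ conjugates nontrivial translations to affine maps without fixed points. These are translations, so $u_i$ is affine.

Thus $w'$, extended by zeros to $I$, is orthogonal to every vector of $\mathbb R^I$ that is orthogonal to $w$. So $I'=I$, the weights are proportional, and $G=\mathcal N_{I,w}$. ■

Homogeneity cannot be dropped from Theorems 4.2, 4.5 and 5.5, as the last two examples show.

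**Example 5.7** Let $n=2$ and $G=\{(f,f):f\in\mathcal H_1\}$, the scale of ordinal utilities with comparable levels. Put
$$\tau([x,y])=\max\{0,\ \min(y_1,y_2)-\max(x_1,x_2)\}.$$
The map $\sigma(S)=\{x\in S:e_\tau(x,S)=0\}$ satisfies the five axioms. It is effective, since $\sigma((1,3)-P)$ contains $(0,2)$ but not $(0,0)$. Neither (A) nor (B) holds in any indices, because $G$ induces $\mathcal H_1$ on each line.

**Example 5.8** Let $f\in\mathcal H_1$ be different from the identity and have at least two fixed points. Let $G$ be generated by $g(x_1,x_2)=(x_1+1,f(x_2))$. Let $\nu$ be Lebesgue measure restricted to $[0,1)\times\mathbb R$, and put
$$\tau(B)=\sum_{k\in\mathbb Z}\nu(g^kB).$$
The sum is locally finite. So $\tau$ is continuous, monotone and $G$-invariant, and it vanishes exactly on the flat boxes. Hence $G$ preserves the values of the rational error function $e_\tau$. However, $f$ is not affine in any utility index.

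## References

[1] Alper, T.M., 1987. A classification of all order-preserving homeomorphism groups of the reals that satisfy finite uniqueness. Journal of Mathematical Psychology 31, 135-154.

[2] d'Aspremont, C., Gevers, L., 1977. Equity and the informational basis of collective choice. Review of Economic Studies 44, 199-209.

[3] Basu, K., 1982. Determinateness of the utility function: revisiting a controversy of the thirties. Review of Economic Studies 49, 307-311.

[4] Becker, H., Kechris, A.S., 1996. The Descriptive Set Theory of Polish Group Actions. Cambridge University Press, Cambridge.

[5] Chicco, M., Mignanego, F., Pusillo, L., Tijs, S., 2011. Vector optimization problems via improvement sets. Journal of Optimization Theory and Applications 150, 516-529.

[6] Deng, S., 1997. On approximate solutions in convex vector optimization. SIAM Journal on Control and Optimization 35, 2128-2136.

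[7] Dentcheva, D., Helbig, S., 1996. On variational principles, level sets, well-posedness, and ε-solutions in vector optimization. Journal of Optimization Theory and Applications 89, 325-349.

[8] Deroin, B., Kleptsyn, V., Navas, A., Parwani, K., 2013. Symmetric random walks on Homeo⁺(ℝ). Annals of Probability 41, 2066-2089.

[9] Effros, E.G., 1965. Transformation groups and C\*-algebras. Annals of Mathematics 81, 38-55.

[10] Ghys, É., 2001. Groups acting on the circle. L'Enseignement Mathématique 47, 329-407.

[11] Giblin, J., Markovic, V., 2006. Classification of continuously transitive circle groups. Geometry & Topology 10, 1319-1346.

[12] Gonczarowski, Y.A., Segev, E., 2024. Quantifying inefficiency. arXiv:2412.11984; revised 2026.

[13] Gutiérrez, C., Jiménez, B., Novo, V., 2006. A unified approach and optimality conditions for approximate solutions of vector optimization problems. SIAM Journal on Optimization 17, 688-710.

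[14] Hewitt, E., Ross, K.A., 1963. Abstract Harmonic Analysis, Vol. I. Springer, Berlin.

[15] Kaneko, M., Nakamura, K., 1979. The Nash social welfare function. Econometrica 47, 423-435.

[16] Loridan, P., 1984. ε-Solutions in vector minimization problems. Journal of Optimization Theory and Applications 43, 265-276.

[17] Miglierina, E., Molho, E., Patrone, F., Tijs, S.H., 2005. An axiomatic approach to approximate solutions in vector optimization. Working paper 2005/10, Facoltà di Economia, Università dell'Insubria.

[18] Montgomery, D., Zippin, L., 1955. Topological Transformation Groups. Interscience, New York.

[19] Narens, L., 1981. On the scales of measurement. Journal of Mathematical Psychology 24, 249-275.

[20] Nash, J.F., 1950. The bargaining problem. Econometrica 18, 155-162.

[21] Navas, A., 2014. Groups, orders, and laws. Groups, Geometry, and Dynamics 8, 863-882.

[22] Norde, H., Patrone, F., Tijs, S., 2000. Characterizing properties of approximate solutions for optimization problems. Mathematical Social Sciences 40, 297-311.
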